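\documentclass{elsart}
\usepackage{amssymb}

\begin{document}

\begin{frontmatter}

\title{Hidden Markov Sources and Finite-State Incompressibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many states a predictor needs to approach the entropy rate $H$ of
a known hidden Markov source that has $k$ states and emits characters on its
transitions.  For fixed \(c > 1\) and \(\epsilon > 0\), we prove that reaching
\(c H + \epsilon\) bits per character takes \(k^{c / (c - 1) \pm o (1)}\)
states in the worst case; the lower bound uses alphabets of size polynomial in
$k$.  For each fixed alphabet size \(n \geq 2\) and for $s$ bits of memory,
with \(s \in \omega (\log k)\) and \(s \leq k^{1 - \Omega (1)}\), we prove the
worst-case redundancy is \((1 \pm o (1)) \log n \log (k / s) / s\).  When also
\(s \leq k^{o (1)}\), this matches the guarantee for the sliding window
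underlying empirical entropy.
\end{abstract}

\end{frontmatter}


\section{Introduction}
\label{introduction}

The $\ell$th-order empirical entropy \(H_\ell (S)\) of a string \(S \in \{1,
\ldots, n\}^m\) is a popular substitute for its Kolmogorov complexity \(K
(S)\).  The substitute can fail in two ways.  With too many contexts it is too
small, because the statistics themselves encode the string.
Gagie~\cite{Gag06} located this failure: for fixed $\ell$, the bound \(K (S) <
(c H_\ell (S) + \epsilon) m\) stops holding about when \(n^{\ell + 1 / c}\)
exceeds $m$.  With too few contexts it is too large, because it misses
regularities that a decompressor could use.  In this paper we locate the
second failure, and we allow the contexts to be replaced by any finite summary
of the past.

A \emph{predictor} $Q$ with $W$ states is a deterministic automaton with at
most $W$ states, each labelled with a probability distribution for the next
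character.  We write \(Q (S)\) for the product of the probabilities it assigns
to the characters of $S$ as it reads them, and call \(\log (1 / Q (S))\) its
\emph{loss}; logarithms are base 2.  The \emph{$W$-state empirical entropy} is
\[H^{(W)} (S) = \frac{1}{m} \min \left\{ \log \frac{1}{Q (S)}\,:\,
	\mbox{$Q$ is a predictor with $W$ states} \right\}\ .\]
If we insist that the state be the last $\ell$ characters, and do not charge
for the first $\ell$, then this minimum becomes \(H_\ell
(S)\)~\cite[Theorem~1]{Gag06}.  Other states can be far more useful.  For
example, suppose we flip a fair coin 99 times, append the parity of the flips,
and repeat.  In the long run the $2^{98}$ contexts of length 98 tell us
nothing, but a predictor with 200 states foresees every parity bit.

That predictor succeeds because it always knows the state of the source.
Following Shannon~\cite{Sha48}, we consider sources whose state need not be
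visible.  A \emph{hidden Markov source} $P$ with $k$ states has a set of at
most $k$ states, a distribution for the initial state and, for each state, a
joint distribution for the character emitted and the next state.  We write \(P
(S)\) for the probability its output starts with $S$.  With $S$ the first $m$
characters emitted, let
\[H (P) = \limsup_{m \rightarrow \infty}
	\frac{1}{m} \mathrm{E} \left[ \log \frac{1}{P (S)} \right]\ ,
\hspace{4ex}
L (P, Q) = \limsup_{m \rightarrow \infty}
	\frac{1}{m} \mathrm{E} \left[ \log \frac{1}{Q (S)} \right]\ .\]
Thus \(H (P)\) is the entropy rate, and \(L (P, Q) - H (P)\) is the
\emph{redundancy} of $Q$.  The predictor may be designed with full knowledge
of $P$ and unlimited computation.  Its only difficulty is to summarize the
posterior distribution of the hidden state, which can take infinitely many
values.  We want to know how many states that takes.

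Information theory provides a general answer.  For a stationary source,
remembering the last $\ell$ characters gives redundancy at most \((\log k) /
\ell\); see Sharan, Kakade, Liang and Valiant~\cite{SKLV18}, and Han, Jiang
and Wu~\cite{HJW24}, who trace such bounds to Birch~\cite{Bir62}.  With \(s =
\ell \log n\) bits of memory, the guarantee is \(\log n \log k / s\).  Sharan
et al.\ also proved lower bounds on the length of the window and, under a
complexity assumption, on the number of samples needed to learn a predictor
efficiently.  Neither rules out a predictor that uses its memory more
cleverly.  Marzen and Crutchfield~\cite{MC17} studied such predictors for a
fixed source as the redundancy tends to 0, and found they can be much smaller
than windows.

Bounded memory also has a long history in complexity theory and cryptography.
Nisan and Zuckerman~\cite{NZ96} used randomness extractors to fool machines
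with little space, and Lu~\cite{Lu04} and Vadhan~\cite{Vad04} applied their
ideas in Maurer's bounded-storage model~\cite{Mau92}.  Raz~\cite{Raz16} and
Garg, Raz and Tal~\cite{GRT18} proved that learning a secret quickly can take
much more memory than storing it.  Their bounds lose constant factors in the
number of bits, however, and such a factor changes the exponent of the number
of states.  As far as we know, that exponent has not been determined before
for our problem.

In Section~\ref{upper_bounds} we show that, for fixed \(c > 1\) and \(\epsilon
> 0\), every source with $k$ states has a predictor with \(O (k^{c / (c -
1)})\) states and \(L (P, Q) \leq c H (P) + \epsilon\), whatever the alphabet.
Our main result, in Section~\ref{lower_bounds}, is that this exponent is
optimal once alphabets of size \(k^{1 / (c - 1)}\) are allowed.  Thus coming
within a factor of 2 of the entropy takes \(k^{2 \pm o (1)}\) states in the
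worst case, and coming within ten percent takes \(k^{11 \pm o (1)}\).  In the
same two sections we treat each fixed alphabet size \(n \geq 2\).  If \(s \in
\omega (\log k)\) and \(s \leq k^{1 - \delta}\) for a fixed \(\delta > 0\),
then the least redundancy attainable with $2^s$ states is, for the worst
source,
\[(1 \pm o (1))\,\frac{\log n \log (k / s)}{s}\ .\]
When \(s \leq k^{o (1)}\) in this range, no use of memory improves on the
worst-case guarantee for the sliding window, even by a constant factor.  When
\(s = k^\alpha\) with \(0 < \alpha < 1\), the best improvement is a factor of
\(1 - \alpha\).  The lower bounds are unconditional and apply also to lossless
finite-state compressors.

As a corollary we obtain a threshold phenomenon complementary to Gagie's.
When $W$ is polynomially above \(k^{c / (c - 1)}\), long outputs of every
source with $k$ states almost surely satisfy \(H^{(W)} (S) m \leq c K (S) +
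\epsilon m\).  When $W$ is polynomially below it, long outputs of some such
source, over a large alphabet, almost surely do not.  For a fixed alphabet we
determine the exponent for prediction only asymptotically, as $c$ approaches 1
with $\epsilon$ sufficiently small.


\section{Upper bounds}
\label{upper_bounds}

Forgetting everything about the hidden state costs at most \(\log k\) bits.
Our first predictor therefore waits until it has lost several times that much
before it forgets.  This is Tunstall's parsing~\cite{Tun67}, analyzed by
charging for the state once per phrase in the manner of Ziv and
Lempel~\cite{ZL78}.

\begin{thm}
\label{mult_upper}
Fix \(c > 1\) and \(\epsilon > 0\).  For any source $P$ with \(k \geq 2\)
states, over any finite alphabet, there is a predictor $Q$ with \(O (k^{c / (c
- 1)})\) states such that every string $S$ of length $m$ satisfies
\[\log \frac{1}{Q (S)}
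\leq c \log \frac{1}{P (S)} + \epsilon m + c \log k\ .\]
In particular, \(L (P, Q) \leq c H (P) + \epsilon\).
\end{thm}

\begin{pf}
Let \(\bar{P} (\alpha)\) be the probability that the output starts with
$\alpha$ when the initial state is chosen uniformly.  From any distribution
over the states, that probability is at most \(k \bar{P} (\alpha)\).  Let \(T
= k^{c / (c - 1)}\) and \(\eta = \epsilon / (c - 1)\).  The states of $Q$ are
the strings $\alpha$ with \(\bar{P} (\alpha) 2^{- \eta |\alpha|} > 1 / T\).
Fewer than \(T 2^{- \eta j}\) of them have length $j$, so there are \(O (T)\)
in all.  The predictor starts at the empty string.  In state $\alpha$ it
assigns probability \(\bar{P} (\alpha a) / \bar{P} (\alpha)\) to character
$a$.  On reading $a$ it moves to \(\alpha a\) if that is a state; otherwise it
ends the current phrase and returns to the empty string.

Suppose \(P (S) > 0\), and $S$ is cut into $r$ complete phrases and a possibly
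empty remainder.  Then \(Q (S)\) is the product of $\bar{P}$ over these
pieces, so \(P (S) \leq k^{r + 1} Q (S)\).  Each complete phrase $\alpha$ has
\(\log (1 / \bar{P} (\alpha)) + \eta |\alpha| \geq \log T\), so \(r \log T
\leq \log (1 / Q (S)) + \eta m\).  Therefore
\[\log \frac{1}{Q (S)}
\leq \log \frac{1}{P (S)} + \log k
	+ \frac{c - 1}{c} \left( \log \frac{1}{Q (S)} + \eta m \right)\ ,\]
and rearranging gives the claim.
\qed
\end{pf}

With more memory we need not forget everything.  Gagie~\cite[Lemma~2]{Gag06}
compressed a distribution by recording its large probabilities and spreading
the remaining weight evenly.  We use the following variant, whose guarantee
holds for each element.

\begin{lem}
\label{rounding}
For positive integers $k$ and $t$, there is a set of at most $k^t$
distributions over \(\{1, \ldots, k\}\), with all probabilities positive, such
that for any distribution $p$ some $\tilde{p}$ in the set has \(p (z) \leq (1
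+ k / t)\,\tilde{p} (z)\) for all $z$.
\end{lem}

\begin{pf}
Choose integers \(t_z \geq \lfloor t p (z) \rfloor\) summing to $t$ and let
\(\tilde{p} (z) = (t_z + 1) / (t + k)\).  Then \(p (z) \leq (t_z + 1) / t = (1
+ k / t)\,\tilde{p} (z)\).  The $t_z$ describe a multiset of size $t$, and
there are at most $k^t$ of those.
\qed
\end{pf}

\begin{thm}
\label{add_upper}
For any source $P$ with $k$ states over \(n \geq 2\) characters and any
positive integers $\ell$ and $t$, some predictor with \(k^t n^\ell\) states
has redundancy at most \(\log (1 + k / t) / \ell\).  Consequently, if $n$ and
\(\delta > 0\) are fixed, \(s \in \omega (\log k)\) and \(s \leq k^{1 -
\delta}\), then some predictor with $2^s$ states has redundancy at most \((1 +
o (1)) \log n \log (k / s) / s\).
\end{thm}

\begin{pf}
Cut the input into blocks of length $\ell$.  The predictor remembers a
distribution $\tilde{p}$ from Lemma~\ref{rounding} and the part of the current
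block read so far.  It predicts as the source would, given that part, had the
state at the start of the block been drawn from $\tilde{p}$.  On reading the
last character of the block it computes the resulting posterior distribution
of the hidden state and rounds it by Lemma~\ref{rounding}.  It starts with the
rounded initial distribution, and behaves arbitrarily on blocks the source
cannot emit.

Suppose \(P (S) > 0\).  Let $S_j$ be the first $j$ blocks of $S$, let
$\tilde{p}_j$ be the distribution remembered after them, and let \(\beta = 1 +
k / t\).  We claim
\[\Pr [\mbox{$P$ emits $S_j$ and is then in state $z$}]
\leq \beta^{j + 1} Q (S_j)\,\tilde{p}_j (z)\ .\]
For \(j = 0\) this is Lemma~\ref{rounding}.  For the next block $\alpha$,
multiply both sides by the probability of emitting $\alpha$ while passing from
$z$ to $z'$, and sum over $z$.  The right side becomes \(\beta^{j + 1} Q (S_{j
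+ 1})\) times the posterior probability the predictor computes for $z'$, which
is at most \(\beta \tilde{p}_{j + 1} (z')\).  This proves the claim.  Treating
the last, incomplete block in the same way but without rounding gives \(P (S)
\leq \beta^{m / \ell + 1} Q (S)\), and the first statement follows.

For the second, take \(t = \lceil s / \log^2 k \rceil\) and \(\ell = \lfloor
(s - t \log k) / \log n \rfloor\).  Then \(\ell = (1 - o (1)) s / \log n\) and
\(\log \beta \leq \log (k / s) + O (\log \log k)\).
\qed
\end{pf}


\section{Lower bounds}
\label{lower_bounds}

Both of our hard sources work in \emph{epochs} of bounded length.  Each epoch
is generated from fresh random choices, independent of and distributed like
those of the other epochs.  It is enough to analyze one epoch.

\begin{lem}
\label{epochs}
Suppose the epochs of $P$ have expected length $M$ and the random choices in
an epoch have entropy $\mathcal{H}$.  Suppose $Q$ has expected loss at least
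$\mathcal{L}$ on an epoch, from whichever state it starts.  Then \(H (P) \leq
\mathcal{H} / M\) and \(L (P, Q) \geq \mathcal{L} / M\).
\end{lem}

\begin{pf}
The number $J$ of epochs needed to produce $m$ characters is a stopping time.
By Wald's identity, \(\mathrm{E} [J] = m / M + O (1)\) and the choices in
those epochs have entropy \(\mathcal{H}\,\mathrm{E} [J]\); they determine the
first $m$ characters.  All but \(O (1)\) of those epochs start early enough to
be certain to finish by position $m$.  Each such epoch contributes at least
$\mathcal{L}$ in expectation given the past, and losses are never negative.
\qed
\end{pf}

An incomplete first epoch does not affect this argument, so our sources can
also be started in their stationary distributions.

Consider a source that holds a secret string.  It emits a random character,
uses that character as a key to scramble the secret, reveals all but the last
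letter of the result, and repeats.  This is modelled on the sponge
constructions of cryptography~\cite{BDPV11}.  An observer can discover the
secret by remembering one revelation and the following key, and checking the
few candidates against the next revelation.  We will show that essentially no
less memory suffices.

We would like to choose the scrambling function at random and argue that a
successful predictor would compress it; cf.~\cite{GT00}.  The obstacle is that
the predictor's table of transitions on keys is much larger than the table of
the function.  We therefore count a smaller class of machines, which have few
states just before they read the key.  We then show that a predictor that is
still unsure of the secret does little better than such a machine.

Fix an integer \(d \geq 1\) and a real \(\rho \geq 1\), and write \([t]\) for
\(\{1, \ldots, t\}\).  For a large integer $t$, let \(Z = [t]^{d + 1}\) be the
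set of secrets and let
\[q = t^{d + 1}\ , \hspace{2.5ex}
n = \lceil t^\rho \rceil\ , \hspace{2.5ex}
u = \frac{t}{\log t}\ , \hspace{2.5ex}
N = \left\lceil \frac{q}{u} \right\rceil\ , \hspace{2.5ex}
W = \frac{q n}{t^2}\ .\]
A \emph{guesser} consists of an integer \(j \in \{0, \ldots, d\}\), functions
\[f : Z \rightarrow [N]\ , \hspace{3ex}
g : [N] \times [n] \rightarrow [W]\ , \hspace{3ex}
\tau_1, \ldots, \tau_j : [W] \times [t] \rightarrow [W]\ ,\]
and a list \(B_v \subseteq [t]\) of size at most $u$ for each \(v \in [W]\).
Consider a function \(F : Z \times [n] \rightarrow Z\) and a pair \((z, y)\)
with \(F (z, y) = x_1 \cdots x_{d + 1}\).  The guesser passes through the
states \(v_0 = g (f (z), y)\) and \(v_i = \tau_i (v_{i - 1}, x_i)\) for \(1
\leq i \leq j\).  It \emph{wins} on \((z, y)\) if \(x_{j + 1} \in B_{v_j}\).

\begin{lem}
\label{scrambler}
If $t$ is sufficiently large, then there is a function \(F : Z \times [n]
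\rightarrow Z\) such that every secret has at most \(2 n\) preimages and every
guesser wins on at most a \(2 / \log t\) fraction of the pairs \((z, y)\).
\end{lem}

\begin{pf}
Choose the \(q n\) values of $F$ independently and uniformly.  By a Chernoff
bound, some secret has more than \(2 n\) preimages with probability at most
\(q e^{- n / 3} \in o (1)\).

Whether a given guesser wins on \((z, y)\) depends only on \(F (z, y)\).
Since $x_{j + 1}$ is independent of \(x_1, \ldots, x_j\), it wins with
probability at most \(u / t = 1 / \log t\).  By Hoeffding's inequality, it
wins on more than a \(2 / \log t\) fraction of the pairs with probability at
most \(\exp (- 2 q n / \log^2 t)\).  The logarithm of the number of guessers
is at most
\[\log (d + 1) + q \log N + N n \log W + d W t \log W + W t
\in O \left( \frac{q n \log^2 t}{t} \right)\ ,\]
because \(n \geq t\) and \(\log N, \log W \in O (\log t)\).  A union bound
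finishes the proof.
\qed
\end{pf}

Fix such an $F$.  In a \emph{round} starting from secret $z$, the source emits
a uniformly random key \(y \in [n]\), replaces $z$ by \(F (z, y) = x_1 \cdots
x_{d + 1}\), and emits the $d$ characters \(x_1, \ldots, x_d\) one at a time.
Notice \([t] \subseteq [n]\), so the alphabet has size $n$.

Given a joint distribution of the secret $z$ and the predictor's state $v$, we
call the pair \((z, v)\) \emph{exposed} if \(\Pr [z\,|\,v] > 1 / u\).  The
next lemma replaces the predictor's states by a small random sample of them.
Sampling of this kind is familiar from channel simulation and message
compression~\cite{Wyn75,HJMR10}.

\begin{lem}
\label{one_round}
Consider a predictor with $W$ states.  Suppose that, at the start of a round,
each secret has probability at most \(C / q\), where \(C \geq 1\), and the
pair \((z, v)\) is exposed with probability at most $\eta$.  Let \(0 \leq j
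\leq d\) and let $v'$ be the predictor's state after it reads \(y\,x_1 \cdots
x_j\).  Then, for any lists \(B_1, \ldots, B_W \subseteq [t]\) of size at most
$u$,
\[\Pr [x_{j + 1} \in B_{v'}] \leq \eta + \frac{4 C}{\log t}\ .\]
\end{lem}

\begin{pf}
Let \(\phi (z, v)\) be the fraction of keys $y$ for which \(x_{j + 1} \in
B_{v'}\) when the round starts from \((z, v)\).  Any $N$ states \(w_1, \ldots,
w_N\) define a guesser: \(f (z)\) is an index $i$ maximizing \(\phi (z,
w_i)\), \(g (i, y)\) is the state the predictor reaches from $w_i$ on reading
$y$, and \(\tau_1, \ldots, \tau_j\) are the predictor's transitions.  By
Lemma~\ref{scrambler},
\begin{equation}
\label{sample}
\frac{1}{q} \sum_{z \in Z} \max_{i \leq N} \phi (z, w_i)
\leq \frac{2}{\log t}\ .
\end{equation}

Let $\nu$ be the distribution of $v$, and draw \(w_1, \ldots, w_N\)
independently from $\nu$.  Let \(\mu (z, v)\) be the probability of the pair
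\((z, v)\) if it is not exposed, and 0 otherwise; thus \(\mu (z, v) \leq \nu
(v) / u\).  For any secret $z$ and any set $G$ of states,
\begin{eqnarray*}
\sum_{v \in G} \mu (z, v)
& \leq & \min \left\{ \frac{C}{q}, \frac{\nu (G)}{u} \right\}\\
& \leq & \frac{C}{q} \min \{1, N \nu (G)\}\\
& \leq & \frac{2 C}{q} \Pr [\mbox{some $w_i$ is in $G$}]\ ,
\end{eqnarray*}
since \(1 - (1 - p)^N \geq 1 - e^{- N p} \geq \frac{1}{2} \min \{1, N p\}\).
Taking \(G = \{v\,:\,\phi (z, v) > \theta\}\) and integrating over \(0 \leq
\theta \leq 1\) gives
\[\sum_v \mu (z, v)\,\phi (z, v)
\leq \frac{2 C}{q}\,\mathrm{E} \left[ \max_{i \leq N} \phi (z, w_i) \right]\ .\]
Summing over $z$ and applying~(\ref{sample}), we see the unexposed pairs
contribute at most \(4 C / \log t\) to \(\Pr [x_{j + 1} \in B_{v'}]\).  The
exposed pairs contribute at most $\eta$.
\qed
\end{pf}

\begin{thm}
\label{mult_lower}
Fix \(c > 1\), \(\epsilon > 0\) and \(\delta > 0\).  If $k$ is sufficiently
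large, then there is a source $P$ with $k$ states, over an alphabet of size at
most \(k^{1 / (c - 1)}\), such that every predictor $Q$ with at most \(k^{c /
(c - 1) - \delta}\) states has \(L (P, Q) > c H (P) + \epsilon\).
\end{thm}

\begin{pf}
Choose an integer \(d \geq 2 c\) with \(\frac{c}{c - 1} \cdot \frac{d - 2}{d +
1} > \frac{c}{c - 1} - \delta\), and let
\[\rho = \frac{d - c - 1}{c - 1} \geq 1\ , \hspace{5ex}
t = \left\lfloor \left( \frac{k}{(d + 1)^2} \right)^{1 / (d + 1)}
	\right\rfloor\ .\]
For large $k$ we have \(n \leq k^{1 / (c - 1)}\) and
\[W \geq t^{d - 1 + \rho} = t^{c (d - 2) / (c - 1)}
\geq k^{c / (c - 1) - \delta}\ .\]
In each epoch the source chooses a secret uniformly from $Z$ and performs \(d
+ 1\) rounds.  An epoch has length \(M = (d + 1)^2\).  The source need
remember only the secret and its position in the epoch, so it has \(q M \leq
k\) states.  The choices in an epoch have entropy
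\[\mathcal{H} = \log q + (d + 1) \log n
= (d + 1) (\rho + 1 + o (1)) \log t\ .\]

Start a predictor with $W$ states, in any state, at the beginning of an epoch.
We claim that after $r$ rounds each secret has probability at most \(2^r /
q\), and the secret and state are exposed with probability at most \(4 (2^r -
1) / \log t\).  This holds for \(r = 0\), since \(1 / q \leq 1 / u\).  Suppose
it holds for $r$.  The first part follows for \(r + 1\) because each secret
has at most \(2 n\) preimages.  For the second, apply Lemma~\ref{one_round}
with \(j = d\), letting $B_{v'}$ contain the values of $x_{d + 1}$ whose
probability given $v'$ exceeds \(1 / u\).  There are fewer than $u$ such
values, and if the new pair is exposed then \(x_{d + 1} \in B_{v'}\).  This
happens with probability at most \((4 (2^r - 1) + 4 \cdot 2^r) / \log t\),
which proves the claim.

Now consider any round and any \(j < d\).  Apply Lemma~\ref{one_round} again,
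letting $B_{v'}$ contain the characters in $[t]$ to which the predictor
assigns probability more than \(1 / u\) in state $v'$.  By the claim, with
probability at least \(1 - 2^{d + 3} / \log t\) its loss on $x_{j + 1}$ is at
least \(\log u\).  Its expected loss on $x_{j + 1}$ is therefore at least \((1
- o (1)) \log t\).  Each key is uniform and independent of the past, so its
expected loss on the key is at least \(\log n\).  Thus we can take
\[\mathcal{L} = (d + 1) (\rho + d - o (1)) \log t\]
in Lemma~\ref{epochs}.  Finally, since \(\rho + d - c (\rho + 1) = 1\),
\[L (P, Q) - c H (P)
\geq \frac{\mathcal{L} - c \mathcal{H}}{M}
= \frac{(1 - o (1)) \log t}{d + 1}\ ,\]
which exceeds $\epsilon$ when $k$ is sufficiently large.
\qed
\end{pf}

The same threshold holds for individual strings, with the predictor chosen in
hindsight.

\begin{cor}
\label{threshold}
Fix \(c > 1\), \(\epsilon > 0\) and \(\delta > 0\), let $k$ be sufficiently
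large, and let $S$ be the first $m$ characters emitted by a source with $k$
states.  If \(W \geq k^{c / (c - 1) + \delta}\) then, for every such source,
with probability $1$ we have \(H^{(W)} (S) m \leq c K (S) + \epsilon m\) for
all sufficiently large $m$.  If \(W \leq k^{c / (c - 1) - \delta}\) then, for
some such source over at most \(k^{1 / (c - 1)}\) characters, with probability
$1$ we have \(H^{(W)} (S) m > c K (S) + \epsilon m\) for all sufficiently
large $m$.
\end{cor}

\begin{pf}
Strings of length $m$ have complexity \(O (m)\), and at most $2^j$ strings
have complexity $j$, so \(\sum_{|S| = m} 2^{- K (S)} \in O (m)\).  Hence \(P
(S) \leq 2^{- K (S)} / m^3\) with probability \(O (1 / m^2)\).  By the
Borel-Cantelli Lemma, almost surely \(\log (1 / P (S)) \leq K (S) + 3 \log m\)
for all large $m$.  The first statement now follows from
Theorem~\ref{mult_upper}, applied with \(\epsilon / 2\).

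For the second, take the source from the proof of Theorem~\ref{mult_lower},
with $k$ so large that \((\mathcal{L} - c \mathcal{H}) / M > \epsilon + 2\).
Each epoch is determined by one of $2^{\mathcal{H}}$ choices, so \(K (S) \leq
\mathcal{H} m / M + O (\log m)\).  By Lemma~\ref{rounding}, with both
parameters equal to $n$, we can round every distribution of a predictor into a
fixed finite set at a cost of at most 1 bit per character.  There are finitely
many rounded predictors with $W$ states.  For each, the loss on an epoch is
bounded and has expectation at least $\mathcal{L}$ given the earlier epochs.
By Azuma's inequality and the Borel-Cantelli Lemma, almost surely they all
lose at least \(\mathcal{L} m / M - o (m)\) on $S$.  Thus \(H^{(W)} (S) m \geq
\mathcal{L} m / M - m - o (m)\), which eventually exceeds \(c K (S) + \epsilon
m\).
\qed
\end{pf}

We now turn to fixed alphabets, for which a source with $k$ states cannot hold
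so large a random table.  We use instead a source that emits long random
messages, each followed by a checksum whose rule is secret.  The analysis
follows the sample-then-extract method of Nisan and Zuckerman~\cite{NZ96} and
Vadhan~\cite{Vad04}, and when \(s \leq k^{o (1)}\) little more is needed.  For
larger $s$ there is a difficulty.  The source needs roughly $s$ possible
rules, or the predictor could follow them all, and it needs a counter with
roughly $s$ values to time the checksums.  Paying for both would leave only
\(\log (k / s^2)\) bits for the checksum.  We pay once, by making the phase of
the counter the main part of the secret.

We say two distributions are \emph{$\eta$-close} if their total variation
distance is at most $\eta$.  We need the following special case of Trevisan's
strong extractor~\cite{Tre01}, as improved by Raz, Reingold and
Vadhan~\cite{RRV02}; built on a linear code, it is linear for each fixed seed.

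\begin{lem}
\label{extractor}
Fix \(\alpha, \eta \in (0, 1)\).  For sufficiently large $N$ and any positive
integer \(r \leq \alpha N / 2\), there is a family of \(2^{O (\log^3 N)}\)
linear maps from $\mathbb{F}_2^N$ to $\mathbb{F}_2^r$ with the following
property.  Suppose $X$ takes no value in $\mathbb{F}_2^N$ with probability
more than \(2^{- \alpha N}\), $\Lambda$ is uniform in the family, $U$ is
uniform in $\mathbb{F}_2^r$, and the three are independent.  Then \((\Lambda,
\Lambda (X))\) is $\eta$-close to \((\Lambda, U)\).
\end{lem}

By an \emph{$r$-bit checksum} we mean a function of the form \(\chi (y_1 y_2
\cdots) = \sum_p \chi_p (y_p)\), with each \(\chi_p : [n] \rightarrow
\mathbb{F}_2^r\).  Given a counter, it can be computed from left to right in a
register of $r$ bits.

\begin{lem}
\label{checksums}
Fix \(n \geq 2\) and \(\gamma, \eta \in (0, 1)\).  There are constants
\(\theta \in (0, 1 / 4)\) and $C_0$ such that the following holds when $k$ is
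sufficiently large, \(C_0 \log k \leq \ell \leq k\), \(1 \leq r \leq \log k\)
and \(h = \lfloor \theta \ell \rfloor\).  There is a family $\mathcal{F}$ of
\(k^{o (1)}\) $r$-bit checksums on \([n]^{\ell - h}\) such that, if
\begin{itemize}
\item $Y$ is uniform in \([n]^\ell\),
\item $V$ is jointly distributed with $Y$ and takes at most \(n^{(1 - \gamma)
\ell}\) values, and
\item \((i, \chi, U)\) is uniform in \(\{0, \ldots, h - 1\} \times \mathcal{F}
\times \mathbb{F}_2^r\) and independent of \((Y, V)\),
\end{itemize}
then \((i, \chi, V, \chi (Y_{i + 1} \cdots Y_{i + \ell - h}))\) is
$\eta$-close to \((i, \chi, V, U)\).
\end{lem}

\begin{pf}
Call position $p$ \emph{surprising} if the observed value of $Y_p$ has
probability at most \(1 / 2\) given $V$ and \(Y_1 \cdots Y_{p - 1}\).  Let $G$
be the set of surprising positions.  We can recover $Y$ from $V$, $G$ and the
characters at the positions in $G$, since every other character is the unique
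one with conditional probability more than \(1 / 2\).  Choose $\theta$ so
small that \(\sum_{j \leq 2 \theta \ell} {\ell \choose j} n^j \leq n^{\gamma
\ell / 2}\) for all $\ell$.  Each value of \((Y, V)\) has probability at most
\(n^{- \ell}\), so
\[\Pr [|G| < 2 \theta \ell] \leq n^{- \gamma \ell / 2} \in o (1)\ .\]

Next we choose a set $A$ of positions, not depending on \((Y, V)\), most of
whose shifts meet $G$ often.  Let \(b = \min \{\ell, \log^3 k\}\), \(\pi = b /
\ell\) and \(I = [\ell - h]\).  There is a set \(A \subseteq I\) such that
every unnormalized Fourier coefficient of \(1_A - \pi 1_I\) on
$\mathbb{Z}_\ell$ has magnitude \(O (b / \log k)\).  Indeed, if \(\pi = 1\) we
take \(A = I\).  Otherwise we include each element of $I$ independently with
probability $\pi$; each coefficient is then a sum of independent, bounded,
centred terms with total variance at most \(\log^3 k\), so by Bernstein's
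inequality all \(\ell \leq k\) of them are \(O (\log^2 k)\) with positive
probability.  The coefficient at frequency 0 shows \(|A| \leq 2 b\).  By
Parseval's identity, for every set $G$,
\[\sum_{i \in \mathbb{Z}_\ell}
	\left( |G \cap (A + i)| - \pi |G \cap (I + i)| \right)^2
\in O \left( \frac{b^2 \ell}{\log^2 k} \right)\ .\]
If \(|G| \geq 2 \theta \ell\), then \(\pi |G \cap (I + i)| \geq \pi (|G| - h)
\geq \theta b\) for all $i$.  In that case all but \(O (\ell / \log^2 k)
\subseteq o (h)\) shifts $i$ satisfy \(|G \cap (A + i)| \geq \theta b / 2\).
Let $\mathcal{G}$ be the event that our random shift does; then \(\Pr
[\mathcal{G}] = 1 - o (1)\).

Now condition on $i$ and $V$, and let $X$ be the subsequence of $Y$ at the
positions in \(A + i\); since \(i < h\), these do not wrap around.  Fix a
possible value \(x = (x_p)_{p \in A + i}\).  For \(p \in A + i\), let $D_p$ be
0 if \(Y_p \neq x_p\), be 2 if \(Y_p = x_p\) and $p$ is surprising, and be 1
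otherwise.  By the definition of surprise, $D_p$ has expectation at most 1
given \(Y_1 \cdots Y_{p - 1}\).  Hence \(\prod_p D_p\) has expectation at most
1, and
\[\Pr [X = x \mbox{ and } \mathcal{G}\,|\,i, V] \leq 2^{- \theta b / 2}\ .\]

Write each character of $X$ in binary and pad the result with 0s to length \(N
= \lceil 2 b \rceil \lceil \log n \rceil\).  With \(\alpha = \theta / (6
\lceil \log n \rceil)\), we have \(\alpha N \leq \theta b / 2\).  By
redistributing the weight outside $\mathcal{G}$, we see the conditional
distribution of this binary string is \((1 - \Pr [\mathcal{G}\,|\,i,
V])\)-close to one with no probability above \(2^{- \alpha N}\).  Let \(C_0 =
1 / \alpha\), so that \(r \leq \alpha N / 2\) for large $k$.  Let
$\mathcal{F}$ consist of the maps from Lemma~\ref{extractor}, with error
\(\eta / 2\), applied to the padded encoding of the characters at the
positions in $A$.  These are checksums because the maps are linear, and there
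are \(2^{O ((\log \log k)^3)} = k^{o (1)}\) of them.  Averaging over $i$ and
$V$, the total error is at most \(\eta / 2 + o (1)\).
\qed
\end{pf}

\begin{thm}
\label{add_lower}
Fix \(n \geq 2\) and \(\delta \in (0, 1)\).  There is a constant $C$ such
that, if $k$ is sufficiently large and \(C \log k \leq s \leq k^{1 -
\delta}\), then for some source $P$ with $k$ states over $n$ characters, every
predictor $Q$ with at most $2^s$ states has
\[L (P, Q) - H (P) \geq (1 - \delta)\,\frac{\log n \log (k / s)}{s}\ .\]
\end{thm}

\begin{pf}
Let \(\gamma = \delta / 10\), \(R = \lceil 1 / \gamma^2 \rceil\), \(\eta =
\gamma / R\) and
\[\ell = \left\lceil \frac{s}{(1 - \gamma) \log n} \right\rceil\ , \hspace{2.5ex}
r = \left\lfloor (1 - \gamma) \log \frac{k}{s} \right\rfloor\ , \hspace{2.5ex}
d = \left\lfloor \frac{r - \log (1 / \eta)}{\log n} \right\rfloor\ .\]
Choose $C$ so large that \(d \leq \gamma \ell\) and Lemma~\ref{checksums}
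applies, and take $h$ and $\mathcal{F}$ from that lemma.  We turn an $r$-bit
value into a \emph{tag} of $d$ characters by reading it as an integer,
reducing it modulo $n^d$ and writing it in base $n$.  Since \(n^d / 2^r \leq
\eta\), the tag of a uniform value is $\eta$-close to uniform.

In each epoch the source chooses \(i \in \{0, \ldots, h - 1\}\) and \(\chi \in
\mathcal{F}\) uniformly and emits $i$ uniformly random characters.  Then, $R$
times, it emits a message of $\ell$ uniformly random characters followed by
the tag of the checksum $\chi$ of that message's first \(\ell - h\)
characters.  The source remembers $\chi$, an $r$-bit register and the number
of characters left in the epoch; it need not remember $i$.  The number of its
states is at most
\[|\mathcal{F}| \cdot 2^r \cdot (h + R (\ell + d))
\leq k^{o (1)} \cdot (k / s)^{1 - \gamma} \cdot O (s)
\leq k\ ,\]
since \(k / s \geq k^\delta\).

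Start the predictor, in any state, at the beginning of an epoch.  For \(0 \leq
j \leq R\), let experiment $j$ be the epoch with its first $j$ tags replacedby independent uniform strings, so experiment 0 is the real epoch.  Let $T_j$
be the tuple consisting of $i$, $\chi$, the predictor's state just before the
$j$th tag, and that tag.  We claim the distributions of $T_j$ in experiments
\(j - 1\) and $j$ are \(2 \eta\)-close.

Let \(\sigma = (j - 1) (\ell + d)\), so the $j$th message occupies positions
\(\sigma + i + 1\) through \(\sigma + i + \ell\).  In both experiments, given
\((i, \chi)\), all the characters up to the end of that message are
independent and uniform.  Let $Y$ be the characters in positions \(\sigma +
1\) through \(\sigma + \ell\), and let $V$ be the predictor's state after
position \(\sigma + \ell\).  Then $Y$ is uniform, \((Y, V)\) is independent of
\((i, \chi)\), and $V$ takes at most \(2^s \leq n^{(1 - \gamma) \ell}\)
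values.  The checksum of the message is \(\chi (Y_{i + 1} \cdots Y_{i + \ell -
h})\).  The state just before the tag is obtained from $V$ by reading $i$
further characters, independent of $Y$, $V$ and $\chi$.  The claim therefore
follows from Lemma~\ref{checksums}, with a second $\eta$ for converting the
checksum to a tag.

In experiments \(j - 1\) and $j$, the later tuples are generated from $T_j$ by
the same random procedure.  It follows that the distributions of $T_j$ in
experiments 0 and $j$ are \(2 j \eta\)-close, and \(2 j \eta \leq 2 \gamma\).
In experiment $j$ the tag is uniform and independent of the rest of $T_j$, so
the predictor assigns it probability more than \(1 / (\gamma n^d)\) with
probability at most $\gamma$.  In the real epoch, therefore, the expected loss
on each tag is at least
\[(1 - 3 \gamma) (d \log n - \log (1 / \gamma))
\geq (1 - 5 \gamma) \log (k / s)\]
for large $k$.

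Each uniformly random character costs the predictor at least \(\log n\) in
expectation and adds \(\log n\) to the entropy of the epoch's choices.  The
only other choice, that of \((i, \chi)\), has entropy at most \(\log k \leq
\gamma R \log (k / s)\).  In Lemma~\ref{epochs} we thus have
\[\mathcal{L} - \mathcal{H} \geq (1 - 6 \gamma) R \log \frac{k}{s}\ ,
\hspace{4ex}
M \leq h + R (\ell + d) \leq (1 + 2 \gamma)^2 \frac{R s}{\log n}\ .\]
Since \((1 - 6 \gamma) / (1 + 2 \gamma)^2 \geq 1 - 10 \gamma = 1 - \delta\),
the theorem follows.
\qed
\end{pf}

Since $\delta$ can be made arbitrarily small, Theorems~\ref{add_upper}
and~\ref{add_lower} give the formula for the worst-case redundancy stated in
Section~\ref{introduction}.  Theorem~\ref{add_lower} also shows that, as $c$
approaches 1, even binary sources nearly attain the exponent in
Theorem~\ref{mult_upper}.

\begin{cor}
\label{small_alphabets}
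Fix \(n \geq 2\) and \(\delta \in (0, 1 / 2)\), fix \(c > 1\) sufficiently
close to $1$, and fix $\epsilon$ with \(0 < \epsilon < \delta (c - 1) \log
n\).  If $k$ is sufficiently large, then for some source $P$ with $k$ states
over $n$ characters, every predictor $Q$ with at most \(k^{(1 - 2 \delta) / (c
- 1)}\) states has \(L (P, Q) > c H (P) + \epsilon\).
\end{cor}

\begin{pf}
Let \(s = (1 - 2 \delta) \log k / (c - 1)\), which is at least \(C \log k\)
when $c$ is close enough to 1.  By Theorem~\ref{add_lower}, the redundancy is
at least
\[\frac{1 - \delta - o (1)}{1 - 2 \delta}\,(c - 1) \log n
\geq (1 + \delta) (c - 1) \log n
> (c - 1) H (P) + \epsilon\ ,\]
because \(H (P) \leq \log n\).
\qed
\end{pf}

Finally, a standard conversion shows that our lower bounds on \(L (P, Q)\)
also bound the rates of information-lossless finite-state
compressors~\cite{ZL78} with the same numbers of states.  Such a compressor,
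on reading $a$ in state $v$, moves to a state \(\tau (v, a)\) and writes
\(\lambda (v, a)\) bits; its output and its first and last states determine
its input.  Let $\Gamma$ be the matrix whose \((v, v')\) entry is the sum of
\(2^{- \lambda (v, a)}\) over the $a$ with \(\tau (v, a) = v'\).  Inputs of
length $m$ leading from $v$ to $v'$ have distinct outputs of length \(O (m)\),
so the entries of $\Gamma^m$ are \(O (m)\).  For any \(\beta > 1\), the vector
\(\psi = \sum_{m \geq 0} \beta^{- m} \Gamma^m \mathbf{1}\) is therefore finite
and positive, and \(\Gamma \psi \leq \beta \psi\).  A predictor with the same
transitions can thus give character $a$ in state $v$ probability at least
\(2^{- \lambda (v, a)} \psi (\tau (v, a)) / (\beta \psi (v))\).  Its loss
exceeds the length of the compressor's output by at most \(m \log \beta + O
(1)\).  Our bounds on $\mathcal{L}$ do not depend on the predictor, so we can
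let $\beta$ tend to 1.


\section{Future work}
\label{future_work}

We have not shown that the exponent \(c / (c - 1)\) is exact for binary
sources and a given $c$; when \(c \geq 2\), we do not even know whether binary
sources force an exponent greater than 1.  The proof of
Theorem~\ref{mult_lower} needs the table of $F$ to be larger than the
description of a guesser.  A binary source has too few transitions to hold
that table, so a different argument seems necessary.

Our scrambling function is shown to exist only by counting, and it would be
interesting to find an explicit one.  It also matters for
Theorem~\ref{mult_lower} that characters are emitted on transitions, since the
key must affect the next state.  We do not know the exact exponent when the
character and the next state are required to be independent given the current
state.

Our formula for the redundancy is proved for \(s \leq k^{1 - \delta}\).  When
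$s$ is comparable to $k$, a predictor can keep a rough estimate of the
posterior probability of every hidden state, and the window may become
unnecessary.  We would like to know how the worst-case redundancy behaves
across that transition.


\end{document}
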